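\documentclass[11pt]{article}
\usepackage[margin=0.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[numbers]{natbib}
\usepackage{microtype}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Interp}{\vspace{3pt}\noindent\textit{Interpretation.}\ }
\setlist[enumerate]{leftmargin=*,label=\arabic*.}

\title{\bf Why Freedom Needs Only Logarithmic Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator trained by best-of-$K$ draws $K$ outputs and pays only for the one nearest the target. With $K=1$ and squared loss it learns the average of the targets, which may resemble none of them. How large must $K$ be before it produces the targets themselves? Bennett measures the freedom of such a generator by counting the one-hot prototypes it reaches, but computes the optimum only for a loss under which averaging cannot pay. I answer the question for squared loss on $m$ equally likely one-hot prototypes. For large $m$ and every $K\ge2$, the mass $\nu$ that an optimal generator places near the prototypes satisfies $\nu^{K-1}\asymp\min\{K,\log m\}/m^2$, and I determine the asymptotic constant. Hence $K\sim\xi\log m$ gives $\nu\to e^{-2/\xi}$. A budget of $K$ sustains exponentially many sharp modes, although almost no update then has a candidate near its target. The next sharpest outputs are equal blends of two prototypes, then of three, and so on, in proportions that I also determine. Far beyond the threshold, each update still contains about $2\log m$ invalid candidates. The logarithm depends on the loss. Under cross-entropy the optimum produces no valid output until $K$ is of order $m$.
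\end{abstract}

\section{Introduction}

In Forward Explorative Modeling (XM), a model generates $K$ candidates for each target and learns from the best one \citep{gladstone}. The purpose is to stop a reconstruction loss from averaging distinct modes. Gladstone, Ji, and Du express the benefit as a capacity of at least $K$ modes. Bennett argues that the quantity being increased is freedom, which in his finite language is $2^Z-1$ for a generator that permits $Z$ outputs \citep{bennett}.

Bennett's solved model and his experiments use different losses. The model uses identification loss, which charges the same for every wrong answer. Under uniform targets its optimum is uniform on the valid outputs as soon as $K=2$. The experiments use squared loss on twelve one-hot prototypes, so a generator can lower its loss by producing an average of them. In his first experiment such averages count as invalid. With uniform targets, measured freedom is zero at $K=2$ and nearly maximal at $K=8$.

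This leaves a question about scale. If there are $m$ prototypes, how much exploration does freedom cost? Identification loss suggests a constant. Counting one mode per candidate suggests $K\approx m$. So does the observation that, when $K\ll m$, sharp candidates nearly always miss the target and then pay about twice as much as the average would.

The answer is $K\asymp\log m$. Let $\nu$ be the probability that an optimal generator produces a valid output. The main formula is
\[
\nu^{K-1}=(1+o(1))\,\frac{2\gamma}{m^2}\qquad(m\to\infty).
\]
Here $\gamma=(K-1)(1-\nu)$ if $K\to\infty$ at any rate. If $K$ is fixed, $\gamma$ is a constant given by a differential equation.

An informal calculation for $K\ll m$ explains the formula. Replace one sharp candidate by the midpoint of two prototypes. It now earns half as much on twice as many targets, which to first order is no change. However, the blurred candidates already earn about $\gamma/m$ on each target, and the midpoint duplicates that on one more target than before. The cost is $\gamma/m^2$. In return, if all other candidates are sharp and wrong, the midpoint lowers the loss from $2$ to $3/2$. The benefit is $\nu^{K-1}/2$. The optimum equates the two. Most of the proof goes into showing that an arbitrary optimum has the structure this calculation assumes.

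The results are as follows.
\begin{enumerate}
\item The optimal risk is $(1-1/m)^K$ up to a factor $1+O(\log\log m/m)$, uniformly in $K$. For fixed $K$, I find its exact term of order $1/m$ (Section~\ref{sec:risk}).
\item Every optimal output whose norm stays away from zero is asymptotically an equal blend of prototypes (Section~\ref{sec:blends}).
\item I find the mass of the blends of each fixed size, over the whole range of $K$. Size one gives the formula above and the growth of measured freedom (Section~\ref{sec:main}).
\item Under cross-entropy, valid outputs require a budget at least linear in $m$ (Section~\ref{sec:ce}).
\end{enumerate}

\section{Prototypes, cells, and blends}

I work at one context, because the unrestricted population objective separates across contexts. Norms are Euclidean and logarithms are natural.

\begin{definition}[Prototype problem]
Let $e_1,\ldots,e_m$ be the standard basis of $\R^m$, with $m\ge2$, and let $\Delta$ be its convex hull. Draw a target $Y$ uniformly from these prototypes. Independently draw i.i.d.\ candidates $X_1,\ldots,X_K$ from a law $Q$ on $\R^m$. Put
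\[
R_K(Q):=\E\min_{i\le K}|X_i-Y|^2,\qquad R_K^*:=\inf_QR_K(Q).
\]
A law attaining the infimum is \emph{optimal}.
\end{definition}

For $K=1$ the optimum is a point mass at the centroid. From now on $K\ge2$, and
\[
n:=K-1,\qquad \theta:=1-\frac1m,\qquad L:=\min\{K,\log m\}.
\]

\begin{definition}[Cells and measured freedom]
Fix $0<\rho<1/\sqrt2$. Cell $j$ is the closed ball of radius $\rho$ about $e_j$. The \emph{valid mass} $\nu$ is the $Q$-mass of the union of the cells. If $M$ independent draws from $Q$ occupy $Z$ cells, the \emph{measured log freedom} is $\log\max\{1,2^Z-1\}$.
\end{definition}

\Interp This is the measurement in Bennett's Experiment 1, which has $m=12$, $\rho=0.64$, and $M=240$. The bound on $\rho$ says that the cells are disjoint.

\begin{definition}[Blends and width]
An \emph{$s$-blend} is a point $b_I:=s^{-1}\sum_{j\in I}e_j$ with $|I|=s$. The \emph{width} of $x\in\Delta$ is the integer $s$ with $s-\frac12\le|x|^{-2}<s+\frac12$. Write $a_s$ for the $Q$-mass of the points of width $s$, and $\nu_s:=a_1+\cdots+a_s$.
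\end{definition}

\Interp Width is the effective number of prototypes that an output averages. An $s$-blend has width $s$.

It is convenient to replace losses by \emph{scores},
\[
g_j(x):=1-|x-e_j|^2=2x_j-|x|^2 .
\]
An $s$-blend has $s$ scores equal to $1/s$ and $m-s$ equal to $-1/s$. For a nonzero vector $v$ with nonnegative coordinates, put $S(v):=\sum_jv_j$ and $\Psi(v):=\sum_jv_j^2/S(v)$. Completing the square gives
\begin{equation}\label{eq:square}
\sum_jv_jg_j(x)=\Psi(v)-S(v)\,\bigl|x-v/S(v)\bigr|^2 .
\end{equation}
Taking $v$ to be the indicator of a nonempty set $I$ gives
\begin{equation}\label{eq:positive}
\sum_{j\in I}g_j(x)=1-|I|\,|x-b_I|^2,\qquad\text{and hence}\qquad\sum_jg_j(x)_+\le1 .
\end{equation}
On $\Delta$ all scores lie in $[-1,1]$. Since $\max_jx_j\ge|x|^2\ge1/m\ge\min_jx_j$ there,
\begin{equation}\label{eq:minmax}
\min_jg_j(x)\le\frac1m\le\max_jg_j(x)\qquad(x\in\Delta).
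\end{equation}
Finally, the triangle inequality and $(\sqrt2-1/3)^2>7/6$ give
\begin{equation}\label{eq:sharp}
g_i(x)>\tfrac89\quad\Longrightarrow\quad g_j(x)<-\tfrac16\ \text{ for all }j\ne i .
\end{equation}

\section{What an optimum must satisfy}

\begin{proposition}[Optimality conditions]\label{prop:opt}
Optimal laws exist and are supported on $\Delta$. The distribution function $F$ of $g_j(X)$, with $X\sim Q$, is continuous and is the same for every $j$ and every optimal $Q$. Put
\[
H:=F^n,\qquad \phi(t):=\int_{-1}^tH,\qquad U(x):=\sum_j\phi(g_j(x)),\qquad \lambda:=m\bigl(\phi(1)-R_K^*\bigr).
\]
\begin{enumerate}
\item $U\le\lambda$ on $\Delta$, with equality on $\supp Q$.
\item For $x\in\supp Q$, the vector $v(x):=(H(g_j(x)))_{j\le m}$ is nonzero and $x=v(x)/S(v(x))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Projection onto $\Delta$ moves an outside point strictly closer to every prototype. So optimal laws are supported on $\Delta$, and they exist by weak compactness. If all scores lie in $[-1,1]$ and $F_j$ is the distribution function of $g_j(X)$, then
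\begin{equation}\label{eq:coverage}
R_K(Q)=\frac1m\sum_j\int_{-1}^1F_j(t)^K\dd t .
\end{equation}
This is strictly convex in $(F_1,\ldots,F_m)$, which is linear in $Q$. All optimal laws therefore have the same $F_j$. Permuting coordinates preserves optimality, so $F_j$ does not depend on $j$.

By \eqref{eq:coverage}, $\lambda=m\int_{-1}^1H(1-F)=\int U\dd Q$. For $x\in\Delta$, the derivative of the risk along the segment from $Q$ to the point mass at $x$ is $(K/m)(\lambda-U(x))$. It must be nonnegative. Since $U$ is continuous, item 1 follows.

Let $x\in\supp Q$ and choose any $v_j\in[H(g_j(x)-),H(g_j(x))]$. These numbers are subgradients of the convex function $\phi$, so
\begin{equation}\label{eq:subgradient}
U(x')\ge U(x)+\sum_jv_j\bigl(g_j(x')-g_j(x)\bigr)\qquad(x'\in\Delta).
\end{equation}
Thus $x$ maximises $\sum_jv_jg_j$ on $\Delta$, and \eqref{eq:square} shows that $v$ is a multiple of $x$.

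Suppose $F$ jumps at $t$. Some support point $x$ has $g_1(x)=t$, and two choices of $v$ for it differ only in the first coordinate. Both are multiples of $x$, so $x=e_1$ and $t=1$. But an atom at $e_1$ makes $F=F_2$ jump at $-1$, which has just been excluded. So $F$ is continuous. By \eqref{eq:minmax}, $F(1/m)\ge1/m$ and $\max_jv_j(x)\ge H(1/m)>0$. This proves item 2.
\end{proof}

\Interp The number $v_j(x)$ is the chance that $x$ beats the other candidates when the target is $e_j$. Each output is the mean of the targets it wins. Cell $j$ is the set $\{g_j\ge1-\rho^2\}$, so all optimal laws have the same valid mass and give exactly $\nu/m$ to each cell.

From now on $Q$ is optimal. Item 1, applied to a prototype, the centroid, and an $s$-blend, gives
\begin{equation}\label{eq:tests}
\phi(1)\le\lambda,\qquad m\phi(0)\le\lambda,\qquad s\phi(1/s)+(m-s)\phi(-1/s)\le\lambda .
\end{equation}
When a support point $x$ is understood, I write $v$, $S$, and $\Psi$ for $v(x)$, $S(v(x))$, and $\Psi(v(x))$. Then $\Psi=S|x|^2\le v_{\max}$.

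Let $\phi^*(z):=\max_{|t|\le1}(zt-\phi(t))$. Evaluating \eqref{eq:square} at the point $v'/S(v')$ and using item 1 gives, for every nonzero $v'\ge0$,
\begin{equation}\label{eq:dual}
\Psi(v')\le\lambda+\sum_j\phi^*(v'_j).
\end{equation}
Equality holds when $v'=v(x)$ for a support point $x$, because $\phi'=H$.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
At every support point,
\[
\lambda\le m\,v_{\min}+\tfrac12(\Psi+v_{\max}).
\]
\end{lemma}

\begin{proof}
Let $v_i=v_{\min}$. Let $S_0$ and $\Psi_0$ be the values of $S$ and $\Psi$ after coordinate $i$ is deleted. Then $\Psi\le\Psi_0\le\min\{v_{\max},S_0\}$. For $j\ne i$, let $v^{(j)}$ be $v$ with $v_i$ replaced by a second copy of $v_j$. By \eqref{eq:dual},
\[
\phi^*(v_j)-\phi^*(v_i)\ge\Psi(v^{(j)})-\Psi_0
=\frac{v_j(v_j-\Psi_0)}{S_0+\Psi_0}-\frac{v_j(v_j-\Psi_0)^2}{(S_0+v_j)(S_0+\Psi_0)} .
\]
Sum over $j\ne i$. The first fractions sum to zero. The second fractions have denominators at least $2S_0\Psi_0$, and their numerators sum to
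\[
\sum_{j\ne i}v_j^3-S_0\Psi_0^2\le S_0\Psi_0(v_{\max}-\Psi_0).
\]
So the right sides sum to at least $-\frac12(v_{\max}-\Psi)$. The left sides sum to $\Psi-\lambda-m\phi^*(v_i)$. Taking $t=-1$ shows $\phi^*(v_i)\ge-v_i$, and the result follows.
\end{proof}

Write $H_1:=H(8/9)$.

\begin{lemma}[Value of a candidate]\label{lem:value}
Either $\lambda\le H_1$ or $\lambda\le\phi(1)+36\lambda/m^2$.
\end{lemma}

\begin{proof}
Choose $x\in\supp Q$ and $i$ to minimise $g_i(x)$. Continuity of $F$ gives $v_i=0$. Hence $x_i=0$, $g_i(x)=-|x|^2$, and $\phi(-|x|^2)=0$. Relabel so that $g_1(x)$ is the largest score. Lemma~\ref{lem:exchange} gives $\lambda\le v_1$, which settles the case $g_1(x)\le8/9$.

Otherwise \eqref{eq:sharp} and \eqref{eq:tests} give $v_j\le H(-1/6)\le6\phi(0)\le6\lambda/m$ for $j>1$. For these $j$,
\[
\phi(g_j(x))\le\bigl(g_j(x)+|x|^2\bigr)v_j\le12\lambda x_j/m .
\]
With $\varepsilon:=1-x_1$ we also have $\phi(g_1(x))\le\phi(1)-v_1(1-g_1(x))\le\phi(1)-\lambda\varepsilon^2$. Summing,
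\[
\lambda=U(x)\le\phi(1)+\lambda(12\varepsilon/m-\varepsilon^2)\le\phi(1)+36\lambda/m^2.\qedhere
\]
\end{proof}

\Interp Adding $x$ to $K-1$ random candidates lowers the risk by $U(x)/m$. The two lemmas bound the largest possible gain without knowing where the optimum puts its mass.

\section{The optimal risk}\label{sec:risk}

\begin{proposition}[Risk at every budget]\label{prop:risk}
For large $m$, uniformly in $K\ge2$,
\[
\theta^K\le R_K^*\le\theta^K\left(1+O\!\left(\frac{\log L}{m}\right)\right).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:positive}, $\int_0^1F\ge\theta$. Jensen's inequality and \eqref{eq:coverage} give the lower bound.

For the upper bound put $d:=\lceil m/L^2\rceil$, $\varepsilon_1:=L/K$, and $\varepsilon_2:=2(\log L)/K\le\varepsilon_1$. Output a uniformly random prototype with probability $1-\varepsilon_1$, a uniformly random $d$-blend with probability $\varepsilon_1-\varepsilon_2$, and the origin otherwise. On the four intervals with endpoints $-1,-1/d,0,1/d,1$, the score distribution function divided by $\theta$ is at most
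\[
1-\varepsilon_1,\qquad1-\varepsilon_2,\qquad1+\frac{\varepsilon_1-(\varepsilon_1-\varepsilon_2)d}{m-1},\qquad1+\frac{\varepsilon_1}{m-1},
\]
respectively. With $z:=(L-2\log L)d/(m-1)$, formula \eqref{eq:coverage} gives
\[
\frac{R_K^*}{\theta^K}\le(1-\varepsilon_1)^K+\frac1{L^2d}+e^{L/(m-1)}\left(1-\frac{1-e^{-z}}d\right).
\]
Each of the first two terms is at most $1/m$. Also
\[
\frac{1-e^{-z}}d\ge\frac zd-\frac{z^2}{2d}=\frac{L-2\log L}{m-1}-O(1/m),
\]
so the third term is at most $\exp(2(\log L)/(m-1)+O(1/m))$.
\end{proof}

\Interp A generator that outputs only prototypes has risk at least $2\theta^K$. A few blurred candidates per update remove the factor two.

For fixed $K$ the main theorem needs one more term. Put $p:=2K/(K-1)>2$ and consider the system
\begin{equation}\label{eq:ode}
A(r)+B(r)=2\sinh r,\qquad A A'=e^{-pr}BB',\qquad A(r),B(r)>0\quad(r>0).
\end{equation}

\begin{proposition}[Risk at a fixed budget]\label{prop:constant}
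System \eqref{eq:ode} has a unique solution, and $\gamma_K:=\lim_{r\to\infty}A(r)^2$ is finite. For fixed $K$,
\[
\lim_{m\to\infty}m(1-R_K^*)=1+\gamma_K,\qquad\frac{(K-1)^2}{2K-1}\le\gamma_K\le K-1 .
\]
\end{proposition}

\begin{proof}
\emph{The equation.} The system says $A'=2\omega\cosh r$, where $\omega:=e^{-pr}B/(A+e^{-pr}B)$. This field points strictly into the region $0<A<2\sinh r$ along both boundaries. Solutions started inside at times tending to zero therefore have a subsequential limit that solves \eqref{eq:ode}. The field is decreasing in $A$, so the distance between two solutions is nonincreasing. It tends to zero as $r\downarrow0$, which gives uniqueness. Finally $0<AA'\le4e^{-pr}\sinh r\cosh r$, and the right side is integrable.

\emph{A coupling formula.} Let $V:=T^n$ with $T$ uniform on $(0,1)$, so that $\E V=1/K$. I claim that
\begin{equation}\label{eq:coupling}
m(1-R_K^*)=K\max\E\,\Psi(v),
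\end{equation}
where the maximum is over random vectors $v\in\R^m$ whose coordinates all have the law of $V$. Given such a vector, output $X=v/S(v)$. For target $e_j$, select the candidate with the largest $v_j$. Conditional on its own vector, a candidate is selected with probability $v_j$. The expected selected score is thus $(K/m)\E\sum_jv_jg_j(X)=(K/m)\E\Psi(v)$, and this is at most $1-R_K^*$. Proposition~\ref{prop:opt} shows that $v=v(X)$ with $X\sim Q$ is admissible and gives equality.

\emph{A dual function.} Put $y_-(r):=\int_r^\infty\omega$ and $y_+(r):=y_-(r)+r$. The integral converges since $\omega\le A'/2$. The first function decreases from $y_0:=y_-(0)$ to $0$, and the second increases from $y_0$ to infinity. Define $\kappa$ on $(0,\infty)$ by $\kappa(y_-(r)):=-A(r)$ and $\kappa(y_+(r)):=B(r)$, with $\kappa(y_0):=0$. Then $\kappa'(y_\pm(r))=2\cosh r$. We have
\begin{equation}\label{eq:kappa}
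\kappa(z)-\kappa(y)\ge2\sinh(z-y)\qquad(0<y<z),
\end{equation}
with equality at the pairs $(y_-(r),y_+(r))$. If $y$ and $z$ are on the same side of $y_0$, this follows by integrating $\kappa'(t)\ge2\cosh(t-y_0)$. Otherwise write $y=y_-(r_1)$ and $z=y_+(r)$. The derivative in $z$ of the left side minus the right side is $2\cosh r-2\cosh(r+y_-(r)-y_-(r_1))$. It has the sign of $r-r_1$, so the minimum is at $r=r_1$, where the difference vanishes.

Put $f(t):=\kappa(-\frac12\log t)$ on $(0,1)$. Then \eqref{eq:kappa} gives $tt'(f(t)-f(t'))^2\ge(t-t')^2$. Let $\mu$ be a finitely supported law on $(0,1)$, and write $\mu[\cdot]$ for its expectation. Averaging over $\mu\otimes\mu$ gives $\mu[t]\mu[tf^2]-\mu[tf]^2\ge\mu[t^2]-\mu[t]^2$. Hence
\begin{equation}\label{eq:mu}
\frac{\mu[t^2]}{\mu[t]}\le\mu[t]+\mu[tf^2].
\end{equation}
Equality holds if $\mu$ is supported on a pair $e^{-2y_\pm(r)}$ and $\mu[tf]=0$.

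The variable $-\frac12\log V$ has density $(2/n)e^{-2y/n}$. Since $0\le\kappa(y)\le e^y$ for $y>y_0$, integration by parts and \eqref{eq:ode} give
\[
K\,\E[Vf(V)^2]=\int_0^\infty pe^{-py}\kappa(y)^2\dd y
=\gamma_K+2\int_0^\infty\bigl(e^{-py_+}BB'-e^{-py_-}AA'\bigr)\dd r=\gamma_K .
\]
Apply \eqref{eq:mu} to the empirical law of the coordinates in \eqref{eq:coupling}. This yields $m(1-R_K^*)\le1+\gamma_K$.

\emph{A matching generator.} Let $r$ be the random parameter for which $V\in\{e^{-2y_-(r)},e^{-2y_+(r)}\}$, and let $\mu_r$ be the conditional law of $V$. Its two weights are proportional to $e^{-2y_-/n}\omega$ and $e^{-2y_+/n}(1-\omega)$. The definition of $\omega$ gives $\mu_r[tf]=0$. Draw $r$, then draw $v_1,\ldots,v_m$ independently from $\mu_r$. The law of large numbers, bounded convergence, and equality in \eqref{eq:mu} give $K\E\Psi(v)\to1+\gamma_K$.

Fully independent coordinates give $K\E\Psi(v)\to K^2/(2K-1)$, which proves the lower bound on $\gamma_K$. The upper bound follows from $R_K^*\ge\theta^K$.
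\end{proof}

\Interp At a fixed budget, exploration improves on the centroid by only about $\gamma_K/m$. The same constant will set the valid mass.

\section{Sharp outputs are blends}\label{sec:blends}

Call a sequence of triples $(m,K,Q)$ \emph{standard} if $m\to\infty$, each $Q$ is optimal, and $K$ either is constant or tends to infinity. No relation between $K$ and $m$ is assumed. Limits below are along standard sequences, and statements are for all sufficiently late terms. Implied constants may depend on parameters declared fixed.

Let $N(t):=m(1-F(t))$ be the expected number of scores of a candidate that exceed $t$. Put
\[
a:=N(8/9),\qquad h:=n(1-a),\qquad\delta:=\frac hm,\qquad\sigma:=\theta^n .
\]
By \eqref{eq:sharp}, $a$ is the probability that some score exceeds $8/9$. It will turn out to equal $\nu$. The definitions give
\begin{equation}\label{eq:H}
H(t)=\sigma\left(1+\frac{1-N(t)}{m-1}\right)^n .
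\end{equation}

\begin{lemma}[First estimates]\label{lem:estimates}
The following hold along a standard sequence.
\begin{enumerate}
\item $h\ge L/4$ and $\delta\to0$.
\item $H_1=\sigma(1+\delta+o(\delta))$ and $\sigma\le\phi(1)\le\lambda\le\sigma(1+O(\delta))$.
\item For fixed $t\in(0,1]$, both $H(-t)$ and $\phi(-t)$ are $O(\sigma\delta/m)$, and $H(t)\ge\sigma(1-O(\delta))$.
\item $(H_1-\phi(1))/(\sigma\delta)\to c$, where $c=1$ if $K\to\infty$ and $c=\gamma_K/n$ if $K$ is constant. In both cases $1/3\le c\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $H_1\le9\phi(1)$, Lemma~\ref{lem:value} gives $\lambda\le9\phi(1)$. Combine this with $\phi(1)=R_K^*+\lambda/m$ and Proposition~\ref{prop:risk} to obtain
\begin{equation}\label{eq:phi1}
\phi(1)\le\sigma\bigl(1+O((\log L)/m)\bigr).
\end{equation}
Bernoulli's inequality in \eqref{eq:H} gives
\begin{equation}\label{eq:bernoulli}
H(t)\ge\sigma\left(1+\frac{n(1-N(t))}{m-1}\right).
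\end{equation}
On $[8/9,1]$ we have $1-N\ge1-a\ge0$, so there we may add $\sigma\binom n2(1-a)^2/(m-1)^2$ to the right side. By \eqref{eq:positive}, $\int_0^1N\le1$. Integration therefore gives
\[
\phi(1)\ge\sigma\left(1+\frac19\binom n2\frac{(1-a)^2}{(m-1)^2}\right).
\]
Comparison with \eqref{eq:phi1} shows $h^2=O(m\log L)$ for $n\ge2$, while $h\le1$ for $n=1$. So $\delta\to0$, and \eqref{eq:H} gives the estimate of $H_1$.

Put $\eta:=h+\log L=o(m)$. Lemma~\ref{lem:value} now gives $\lambda\le\sigma(1+O(\eta/m))$. A point with a score above $8/9$ has only one positive score. Hence, for $0\le t\le1$,
\[
\int_0^tN=\E\sum_j\min\{t,g_j(X)_+\}\le at+1-a .
\]
With \eqref{eq:bernoulli} this yields $\phi(t)-\phi(0)\ge\sigma(t-2\delta)$. In particular $H(t)\ge\sigma(1-2\delta/t)$. The last inequality of \eqref{eq:tests} then gives $\phi(-1/s)=O(\sigma\eta/m^2)$ for fixed $s$. Choosing $s\ge2/t$, we find
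\[
\phi(-t)\le H(-t)\le\frac2t\,\phi(-t/2)=O(\sigma\eta/m^2).
\]
By \eqref{eq:sharp}, $H(-1/6)\ge\sigma a^n$. So $a^n=O(\eta/m^2)$, and eventually $a^n\le1/m$. Therefore
\[
h\ge n(1-m^{-1/n})\ge(1-e^{-1})\min\{n,\log m\}\ge L/4 .
\]
Thus $\eta=O(h)$, and items 1--3 follow.

If $K\to\infty$, then $\log L=o(h)$, and item 4 follows from item 2 and \eqref{eq:phi1}. If $K$ is constant, then $a\to0$, $h\to n$, $\sigma\to1$, $\lambda\to1$, and $m(1-H_1)\le na\to0$. Proposition~\ref{prop:constant} gives
\[
m(H_1-\phi(1))=m(1-R_K^*)-\lambda-m(1-H_1)\to\gamma_K.\qedhere
\]
\end{proof}

\begin{lemma}[Rounding to a blend]\label{lem:blend}
Fix $\varepsilon>0$. Let $x\in\supp Q$ have $|x|^2\ge\varepsilon$, and put $I:=\{j:g_j(x)>0\}$. Then $1\le|I|\le2/\varepsilon$ and, uniformly in $x$,
\[
|x-b_I|=O(\delta),\qquad0\le\lambda-U(b_I)=O(\sigma\delta^2).
\]
In particular $x$ has width $|I|$, and $a=\nu=\nu_1$.
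\end{lemma}

\begin{proof}
The set $I$ is nonempty by \eqref{eq:minmax}, and $x_j>\varepsilon/2$ on it. Similarly, at most $4/\varepsilon$ scores exceed $-\varepsilon/2$. For those scores use the convexity bound $\phi(t)\le\phi(0)+t_+\phi(1)$. By \eqref{eq:positive},
\[
\phi(1)\le\lambda=U(x)\le\phi(1)\bigl(1-|I|\,|x-b_I|^2\bigr)+\frac4\varepsilon\phi(0)+m\phi(-\varepsilon/2).
\]
The last two terms are $O(\sigma\delta)$ by \eqref{eq:tests} and Lemma~\ref{lem:estimates}. So $|x-b_I|^2=O(\delta)$. The scores of $x$ are therefore $1/|I|+o(1)$ on $I$ and $-1/|I|+o(1)$ elsewhere.

Lemma~\ref{lem:estimates} now gives $\sum_{j\notin I}v_j=O(\sigma\delta)$. If $|I|\ge2$, it also gives $\sigma(1-O(\delta))\le v_j\le H_1=\sigma(1+O(\delta))$ on $I$. If $|I|=1$, the single coordinate on $I$ is at least $H_1\ge\sigma$. In both cases $|v-Sb_I|=O(\sigma\delta)$ and $S\ge\sigma/2$. Since $x=v/S$, this proves $|x-b_I|=O(\delta)$. By \eqref{eq:subgradient} and \eqref{eq:square},
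\[
\lambda-U(b_I)\le S|x-b_I|^2=|v-Sb_I|^2/S=O(\sigma\delta^2).
\]

Each of the events defining $a$, $\nu$, and $\nu_1$ keeps $|x|$ away from zero. A blend of size at least two has squared norm and largest score at most $1/2$, whereas $1-\rho^2>1/2$. So on the support each event is equivalent to being within $O(\delta)$ of a prototype.
\end{proof}

\Interp Outputs of large norm fall into separate clusters. For large $m$, no optimal output is close to $0.8e_1+0.2e_2$, for example. This is why the valid mass does not depend on the cell radius.

\section{The price of freedom}\label{sec:main}

\begin{theorem}[Mass of each blend size]\label{thm:main}
Fix $\rho$ and an integer $s\ge1$. Along every standard sequence, each support point of width $s$ is within $O(L/m)$ of an $s$-blend, $\nu=\nu_1$, and
\[
\boxed{\;\nu_s^{K-1}=(1+o(1))\,\frac{s(s+1)\,\gamma}{m^2}\;}
\qquad
\gamma:=\begin{cases}\gamma_K&\text{if $K$ is constant,}\\(K-1)(1-\nu)&\text{if }K\to\infty.\end{cases}
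\]
Moreover, there is $m_0(\rho)$ such that for all $m\ge m_0(\rho)$, all $K\ge2$, and every optimal law,
\begin{equation}\label{eq:uniform}
\frac{\min\{K,\log m\}}{7m^2}\le\nu^{K-1}\le\frac{5\min\{K,\log m\}}{m^2}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:estimates} and~\ref{lem:blend}, the boxed formula says that $m^2\nu_s^n/h\to c\,s(s+1)$. It suffices to prove this along a further subsequence of any given subsequence.

\emph{Step 1. The optimality conditions have a discrete limit.}
Fix $k\ge1$ and $t\in(1/(k+1),1/k)$. A point with $|x|^2<t^2/4$ has all its scores in $(-t,t)$. Lemma~\ref{lem:blend} describes the other support points. Therefore, eventually,
\[
F(-t)=\sum_{i\le k}a_i\left(1-\frac im\right),\qquad N(t)=\sum_{i\le k}i\,a_i .
\]
Since $\nu_k-a_1\le\nu_k(1-a)=\nu_kh/n$, the first identity gives $F(-t)=\theta\nu_k(1-O(\delta/n))$. Hence $H(-t)=(1+o(1))\sigma\nu_k^n$, and $m^2\nu_k^n/h$ is bounded by Lemma~\ref{lem:estimates}.

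By a diagonal argument we may assume that the finite limits
\[
\alpha_k:=\lim\frac{m^2\nu_k^n}h\quad(k\ge1),\qquad
\beta_k:=\lim\frac{na_k}h\quad(k\ge2),\qquad
\ell:=\lim\frac{\lambda-\phi(1)}{\sigma\delta}\ge0
\]
exist. We may also assume that each width is eventually always present in the support or eventually always absent. Let $\Sigma$ be the set of present widths. With $\alpha_0:=0$, the sequence $\alpha_k$ is nondecreasing, and $\alpha_k=\alpha_{k-1}$ for $k\notin\Sigma$.

For $t$ as above, the two identities and \eqref{eq:H} give
\begin{equation}\label{eq:pointwise}
\frac{mH(-t)}{\sigma\delta}\to\alpha_k,\qquad\frac{H_1-H(t)}{\sigma\delta}\to\sum_{i=2}^ki\beta_i .
\end{equation}
For any fixed $s$, Lemma~\ref{lem:estimates} bounds the first ratio uniformly on $[1/s,1]$ and the second on $[1/s,8/9]$.

The interval above $8/9$ needs a separate estimate. If $t>8/9$ lies in the support of $\dd H$, then $t=g_1(x)$ for some support point $x$. By \eqref{eq:sharp}, $1-x_1=\sum_{j>1}v_j/S\le mH(-1/6)/H(t)$. Thus $1-t\le2(1-x_1)^2=O(\sigma^2\delta^2)/H(t)^2$, and
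\[
\int_{8/9}^1(H-H_1)=\int_{8/9}^1(1-t)\dd H(t)\le O(\sigma^2\delta^2)\int_{H_1}^1\frac{\dd z}{z^2}=O(\sigma\delta^2).
\]
We may therefore integrate \eqref{eq:pointwise} over $[1/s,1]$. Using $tH_1-\phi(t)=H_1-\phi(1)-\int_t^1(H_1-H)$, we obtain
\begin{equation}\label{eq:integrated}
\frac{m\phi(-1/s)}{\sigma\delta}\to\sum_{k=1}^{s-1}\frac{\alpha_k}{k(k+1)},\qquad
\frac{H_1/s-\phi(1/s)}{\sigma\delta}\to c-\sum_{k=2}^{s-1}\left(1-\frac ks\right)\beta_k .
\end{equation}
For an $s$-blend $b$, it follows that $(U(b)-\phi(1))/(\sigma\delta)$ tends to
\begin{equation}\label{eq:limit}
u_s:=\sum_{k=1}^{s-1}\left(\frac{\alpha_k}{k(k+1)}-c\right)+\sum_{k=2}^{s-1}(s-k)\beta_k .
\end{equation}
Proposition~\ref{prop:opt} gives $u_s\le\ell$ for every $s$. Lemma~\ref{lem:blend} gives $u_s=\ell$ for $s\in\Sigma$.

\emph{Step 2. Every $\beta_k$ vanishes.}
Otherwise let $s\ge2$ be least with $\beta_s>0$. Then $s\in\Sigma$, so $u_s=\ell\ge0$. Since $c>0$, formula \eqref{eq:limit} forces $\alpha_{s-1}>0$. Hence
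\[
\frac{na_s}{\nu_s}\le n\log\frac{\nu_s}{\nu_{s-1}}\to\log\frac{\alpha_s}{\alpha_{s-1}}<\infty,
\]
and $na_s/h=O(\nu_s/h)$. If $K\to\infty$, then $h\to\infty$. If $K$ is constant, then $h\to n$ and $\nu_s\to0$. Either way $\beta_s=0$, a contradiction.

\emph{Step 3. The sequence $\alpha_k$ is unbounded.}
Suppose $\sup_k\alpha_k<\Lambda<\infty$. Fix integers $k$ and $s$ with
\[
k>\max\{6,\ (2\Lambda+4)/c\},\qquad s\ge4(2\Lambda+4)/c,
\]
and put $t:=1/s$. Let $D$ be the compact set of support points of width greater than $k$. It is nonempty, since Step 2 gives $n(1-\nu_k)/h\to1$. Choose $x\in D$ and $i$ to minimise $g_i(x)$.

No point of $D$ has a score below $g_i(x)$. By \eqref{eq:minmax}, every other support point has at most $m-1$ such scores. Continuity of $F$ gives $F(g_i(x))\le\theta\nu_k$. So at $x$ we have
\[
m\,v_{\min}\le m\sigma\nu_k^n\le\Lambda\sigma\delta .
\]
All scores of $x$ are at most $2|x|<8/9$, so $\Psi\le v_{\max}\le H_1$. Also $H_1-\lambda\le2\sigma\delta$ by Lemma~\ref{lem:estimates}. The exchange inequality now gives
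\begin{equation}\label{eq:flat}
H_1-\Psi\le2(H_1-\lambda)+2m\,v_{\min}\le(2\Lambda+4)\sigma\delta .
\end{equation}

For $0\le z\le H_1$, average the bounds $\phi^*(z)\ge tz-\phi(t)$ and $\phi^*(z)\ge-tz-\phi(-t)$ with weights $z/H_1$ and $1-z/H_1$. This gives
\[
\phi^*(z)\ge\frac z{H_1}\bigl[tH_1-\phi(t)-2t(H_1-z)\bigr]-\phi(-t).
\]
Sum over $z=v_1,\ldots,v_m$ and use equality in \eqref{eq:dual} to get
\[
2\sigma\delta\ge\Psi-\lambda\ge\frac S{H_1}\bigl[tH_1-\phi(t)-2t(H_1-\Psi)\bigr]-m\phi(-t).
\]
By \eqref{eq:integrated}, Step 2, and \eqref{eq:flat}, the bracket is at least $(c/2-o(1))\sigma\delta$. By \eqref{eq:integrated}, $m\phi(-t)\le\Lambda\sigma\delta$. Hence $\limsup S/H_1\le(2\Lambda+4)/c<k$. But \eqref{eq:flat} gives $\Psi/H_1\to1$, so $S/H_1=\Psi/(H_1|x|^2)\ge k-o(1)$. This is a contradiction.

\emph{Step 4. Solving the limit.}
By Step 3, $\Sigma$ is infinite. If $s_0$ is its least element, then $0\le\ell=u_{s_0}=-(s_0-1)c$. So $s_0=1$ and $\ell=0$. Let $s<s'$ be consecutive elements of $\Sigma$. Then
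\[
0=u_{s'}-u_s=\sum_{k=s}^{s'-1}\left(\frac{\alpha_s}{k(k+1)}-c\right).
\]
Thus $\alpha_s>0$ and the summands strictly decrease. The first equals $u_{s+1}-u_s\le0$. The sum can vanish only if it has one term and that term is zero. Therefore $\Sigma$ contains every positive integer, and $\alpha_s=c\,s(s+1)$. This proves the boxed formula.

\emph{Step 5. Uniform bounds.}
We now know that $m^2\nu^n/h\to2c\in[2/3,2]$. Hence $h\le-n\log\nu\le2\log m+O(1)$. Since also $h\le n$, we have $L/4\le h\le(2+o(1))L$. Lemma~\ref{lem:blend} gives the stated distance to a blend, and all limit points of $m^2\nu^n/L$ lie in $[1/6,4]$. Any sequence of counterexamples to \eqref{eq:uniform} with $m\to\infty$ would have a standard subsequence, so no such sequence exists.
\end{proof}

\Interp The quantity $\nu^{K-1}$ is the chance that none of a candidate's competitors is blurred. The optimum holds that chance near $m^{-2}$, whatever the budget. A larger budget meets this requirement with a smaller share of blurred outputs.

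\begin{corollary}[Logarithmic budget]\label{cor:budget}
Let $m\to\infty$.
\begin{enumerate}
\item Uniformly in $K\ge2$, we have $\nu=m^{-(2+o(1))/(K-1)}$. If $K/\log m\to\xi\in[0,\infty]$, then
\[
\boxed{\;\nu\to e^{-2/\xi}\;}
\]
with the values $0$ and $1$ at the endpoints.
\item If $K/\log m\to\infty$, the expected number $Ka_s$ of candidates of width $s$ tends to $\log\frac{s+1}{s-1}$ for each $s\ge2$.
\item If $K/\log^2m\to\infty$, the expected number of invalid candidates is
\[
K(1-\nu)=2\log m-\log\log m-\log4+o(1).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 follows from \eqref{eq:uniform}. For item 2, Theorem~\ref{thm:main} gives $n\log(\nu_s/\nu_{s-1})\to\log\frac{s+1}{s-1}$, and item 1 gives $\nu_{s-1}\to1$. In item 3, $h=O(\log m)$ implies that $-n\log\nu$ and $K(1-\nu)$ both equal $h+o(1)$. The theorem then reads $h+\log h=2\log m-\log2+o(1)$, which has the stated solution.
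\end{proof}

\Interp With budget $K$, the optimum can keep half of its outputs valid and spread them evenly over $2^{(1+o(1))K/2}$ modes. In that regime the chance that an update has a candidate in the target's cell is at most $K/m$, which is exponentially small in $K$. Sharp generation therefore begins long before exploration finds the target. Further exploration dilutes the blurred outputs, but their number per update levels off.

\begin{corollary}[Measured freedom]\label{cor:freedom}
Let $m\to\infty$ and $M/m\to\tau\in(0,\infty)$. The expected measured log freedom is $(\log2)\,\E Z+O(1)$. For fixed $K$,
\[
\E Z\sim\tau\,(2\gamma_K)^{1/(K-1)}\,m^{(K-3)/(K-1)} .
\]
If $K/\log m\to\xi\in[0,\infty]$, then $\E Z/m\to1-\exp(-\tau e^{-2/\xi})$.
\end{corollary}

\begin{proof}
Measured log freedom lies between $(Z-1)\log2$ and $Z\log2$. Every cell has mass $\nu/m$, so $\E Z=m(1-(1-\nu/m)^M)$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:budget}.
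\end{proof}

\Interp For large $m$ the support meets every cell already at $K=2$, but an audit of linear size almost never sees this. The expected number of occupied cells tends to zero at $K=2$, to a constant at $K=3$, and to infinity from $K=4$. A positive fraction of the maximal log freedom requires a budget of order $\log m$.

\section{Cross-entropy}\label{sec:ce}

Now restrict candidates to $\Delta$ and charge $-\log x_j$ when the target is $e_j$. I use one published result. Wang and Wang prove that if a law on $[0,1]$ has a nonincreasing density and mean at least $1/m$, then there are $m$ random variables with that law whose sum is constant \citep{wang}.

\begin{proposition}[A linear budget is necessary]\label{prop:ce}
For $2\le K\le m$, the optimal best-of-$K$ cross-entropy is $\log(m/K)+1-1/K$. Under every optimal law, each coordinate is distributed as $(K/m)T^{K-1}$ with $T$ uniform on $(0,1)$. In particular the valid mass is zero whenever $K<(1-\rho)m$.
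\end{proposition}

\begin{proof}
Let $x$ be a random candidate. After enlarging the probability space, choose uniform variables $T_j$ such that $x_j$ is a nondecreasing function of $T_j$. Put $W_j:=(K/m)T_j^n$. For target $e_j$, the candidate with the largest $T_j$ is a best candidate. The risk is therefore $-\sum_j\E[W_j\log x_j]$.

We have $w\log(w/z)\ge w-z$, with equality only at $z=w$. Also $\sum_j\E W_j=1=\sum_j\E x_j$. So the risk is at least
\[
-\sum_j\E[W_j\log W_j]=\log(m/K)+1-1/K,
\]
with equality exactly when $x_j=W_j$ almost surely for all $j$. The variable $T^n$ has a nonincreasing density and mean $1/K\ge1/m$. The cited result gives a coupling with $\sum_jW_j=1$, which attains the bound. Finally, a point in cell $j$ has $x_j\ge1-\rho$.
\end{proof}

\Interp Both losses have the centroid as their optimum at $K=1$. Yet for $\log m\ll K\ll m$, almost every output is valid under squared loss and none is valid under cross-entropy. Squared loss rewards a prototype and a blend almost equally, so a small effect can favour the prototype. Cross-entropy strictly favours spreading each candidate over at least $m/K$ targets.

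\section{The reported experiment}

Twelve prototypes are too few to test an asymptotic theorem, but a rough comparison with \citep{bennett} is possible. Under uniform targets Bennett reports best-of-eight hit rates of $0.342462$ at $K=8$ and $0.440817$ at $K=32$. If mass is balanced across cells and contexts, the hit rate is $1-(1-\nu/12)^8$. The reported rates then correspond to valid masses $0.61$ and $0.84$. Dropping the error term in Theorem~\ref{thm:main} and solving $\nu^{K-1}=2(K-1)(1-\nu)/144$ gives $0.62$ and $0.90$. His measured freedom first rises at the tested value $K=4$, which is consistent with Corollary~\ref{cor:freedom}. I ran no new experiments.

\section{Related work}

Training on the best of several outputs appears in Multiple Choice Learning \citep{guzman}, the Min-of-N loss \citep{fan}, and implicit maximum likelihood estimation \citep{li}. Gladstone, Ji, and Du develop it as a scaling axis and give a linear lower bound on the number of modes it can retain \citep{gladstone}. Corollary~\ref{cor:budget} shows that, for the hard objective on orthogonal targets, the number of modes sharing a fixed fraction of the mass is exponential in $K$, and it gives the exponent.

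The prototype problem and the measurement of freedom come from Bennett \citep{bennett}. Formula \eqref{eq:coverage} is a case of his coverage identity. He solves the identification problem for arbitrary target frequencies, and Onoda et al.\ obtain the same allocation for mutually exclusive modes \citep{onoda}. In neither solution can an output earn partial credit on several targets.

In quantisation theory, $R_K$ is the distortion of a random quantiser. For a fixed target density and $K\to\infty$, the asymptotically optimal candidate density is a power of the target density \citep{zador,thiede}. The closest work at finite $K$ is by Pronzato and Zhigljavsky \citep{pronzato}. They prove convexity and an equivalence theorem, and use it to certify optima numerically for spherically symmetric targets. Item 1 of Proposition~\ref{prop:opt} is the same first-order condition, and item 2 is a stochastic form of Lloyd's centroid condition \citep{lloyd}. I claim no novelty for either. I know of no earlier determination of the valid mass or of the blend structure.

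Formula \eqref{eq:coupling} is a multi-marginal transport problem, and \eqref{eq:dual} is the usual kind of dual constraint \citep{pass}. The pairing of high with low values in Proposition~\ref{prop:constant} follows the negative assortative pattern studied in persuasion by Kolotilin, Corrao, and Wolitzky \citep{kolotilin}. For $K$ deterministic heads, the optimal cross-entropy is at least $\log(m/K)$, with equality when the targets split evenly \citep{compote}. Proposition~\ref{prop:ce} is the counterpart for independent draws. Its saving of $\log K-1+1/K$ is the familiar expression for the divergence of best-of-$K$ selection \citep{beirami}.

\section{Limitations}

Theorem~\ref{thm:main} covers every $K\ge2$, but it is asymptotic in $m$ and gives no explicit value of $m_0$. It describes each fixed width and does not describe widths that grow with $m$. I do not prove that $\nu$ is monotone in $K$ at a fixed $m$.

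The targets are uniform and exactly orthogonal. The proof uses a common score distribution for all targets, so it does not cover Bennett's context-dependent or Zipf laws. Other geometries may require much larger budgets.

The results concern exact population optima over all laws. The choice between a prototype and a pair is decided by very small differences in risk. A network trained for a finite time need not resolve them, and I make no claim about approximate optima.

\section{Conclusion}

Under squared loss on one-hot targets, an optimal best-of-$K$ generator keeps enough blurred outputs that an update without one has probability roughly $m^{-2}$. It spreads the remaining mass evenly over the valid cells. Meeting that requirement takes at most about $2\log m$ blurred candidates per update, so measured freedom reaches a fixed fraction of its maximum, on the logarithmic scale, at $K\asymp\log m$. Under cross-entropy the same budget produces no valid output. The amount of freedom that exploration buys depends on the loss as well as on $K$.

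\end{document}
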